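# Group-Theoretic Partial Matrix Multiplication by Counting Formats

Claude

*Autonomous unpublished manuscript*

**Abstract**

A short proof is given of the theorem of Bowen, Chen, Orem and van Schaardenburg, which bounds the exponent of complex matrix multiplication using three subsets of a finite group that need not have the triple product property. Their proof invokes Schönhage's theorem on partial matrix multiplication, which locates one large full product inside a tensor power. We count full products instead. Before any power is taken, a partial product with $f$ terms already computes full products of $f$ different formats. Few formats have small rank, and the theorem follows. The argument uses no type classes, multinomial expansions or degenerations, and it assumes only the textbook facts that Cohn and Umans use for full multiplication.

## 1 Introduction

Strassen's algorithm of 1969 [11] began the study of the exponent $\omega$, the infimum of all $r$ such that $n\times n$ matrices can be multiplied in $O(n^r)$ arithmetic operations. We work over $\mathbb C$; the exponent is the same over every field of characteristic zero [2, §15.3]. Coppersmith and Winograd [6] proved $\omega<2.38$ in 1990, and a 2026 preprint of OpenAI [9] proves $\omega\le 9/4$.

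Cohn and Umans [4] proposed bounding $\omega$ by placing a matrix product inside the group algebra of a finite group $G$, an approach developed further in [3]. Rows and columns are indexed by three subsets of $G$, and a condition called the triple product property keeps unwanted terms out of the answer. Bowen, Chen, Orem and van Schaardenburg [1] dropped this condition. They allow a set $A$ of unwanted terms, which they call *aliasing*, and suppress these terms by fixing some input entries to zero. Let $f(A)$ be the largest number of terms of the matrix product that can survive, and let $d_i$ be the character degrees of $G$. Their main result [1, Theorem 2.12] is

$$\omega\le\frac{3\log\left(\sum_i d_i^\omega\right)}{\log f(A)},$$

where $f(A)\ge2$ is needed for the quotient to make sense.

Their proof rests on Schönhage's theorem on partial matrix multiplication [10, Theorem 4.1]. That theorem overcomes two obstacles: different columns of a partial matrix have their free entries in different *places*, and they have different *numbers* of free entries. Schönhage handles the first by interpolation, and we keep that step. For the second he takes a high tensor power, sorts its columns into types, and retains the type with the largest term in a multinomial expansion.

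In this paper we show that the numbers of free entries never have to be equalized. Theorem 3.1 says that a partial product with $f$ terms, however irregular, computes at least $f$ different formats of full product. This statement involves no powers and no error term, and its combinatorial content is one double count. The bound of [1] then follows from the convergence of $\sum n^{-\sigma}$ for $\sigma>1$, by the limiting argument already used for full multiplication (Theorem 3.3).

Section 2 fixes the definitions, Section 3 contains the proof, and Section 4 compares it with earlier proofs and credits the ideas it borrows.

## 2 Full and Partial Products in a Group Algebra

### 2.1 Full Products: Rank and the Exponent

The *rank* $R(\beta)$ of a bilinear map $\beta$ is the least $r$ such that $\beta(x,y)=\sum_{h=1}^r\varphi_h(x)\psi_h(y)w_h$ for some linear forms $\varphi_h,\psi_h$ and vectors $w_h$. We write $R(\mathbb CG)$ for the rank of multiplication in the group algebra.

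**Definition 2.1.** A *format* is a triple $(a,b,c)$ of positive integers, and $\langle a,b,c\rangle$ denotes multiplication of an $a\times b$ matrix by a $b\times c$ matrix. We say that $\mathbb CG$ *computes* the format if $\langle a,b,c\rangle$ is obtained from multiplication in $\mathbb CG$ by composing with a linear map on each input and on the output. In that case $R(\langle a,b,c\rangle)\le R(\mathbb CG)$.

We assume three standard facts, the same ones used in [4, Theorem 4.1].

1. For every $\tau>\omega$ there is a constant $C_\tau$ such that $R(\langle d,d,d\rangle)\le C_\tau d^\tau$ for all $d\ge1$ [2, Proposition 15.1].
2. Every format satisfies $(abc)^{\omega/3}\le R(\langle a,b,c\rangle)$ [2, Proposition 15.5].
3. If $G$ is finite with character degrees $d_i$, then $\mathbb CG\cong\bigoplus_i\mathbb C^{d_i\times d_i}$ as algebras.

By the third fact, $\mathbb C[G^l]\cong(\mathbb CG)^{\otimes l}$ is a direct sum of matrix algebras of orders $d_{i_1}\cdots d_{i_l}$. Multiplying block by block and using the first fact, we get

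$$R(\mathbb C[G^l])\le C_\tau\Big(\sum_i d_i^\tau\Big)^l\qquad(\tau>\omega,\ l\ge1).\tag{1}$$

### 2.2 Partial Products: Aliasing and Covers

Let $S,T,U$ be subsets of a finite group $G$. The next two definitions are those of [1], with matrix entries indexed by the group elements themselves.

**Definition 2.2.** The *aliasing set* $A$ consists of the triples $((s,t),(t',u),(s',u'))$ in $(S\times T)\times(T\times U)\times(S\times U)$ for which

$$s^{-1}t\,t'^{-1}u=s'^{-1}u'\quad\text{and}\quad(s,t,u)\ne(s',t',u').$$

Sets $I\subseteq S\times T$ and $J\subseteq T\times U$ *cover* $A$ if every such triple has $(s,t)\in I$ or $(t',u)\in J$.

**Definition 2.3.** Call the positions outside $I$ and $J$ *free*, and for $t\in T$ put

$$S_t=\{s\in S:(s,t)\notin I\},\qquad U_t=\{u\in U:(t,u)\notin J\}.$$

Let $f(I,J)=\sum_{t\in T}|S_t||U_t|$, and let $f(A)$ be the maximum of $f(I,J)$ over all covers.

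Thus $I,J$ cover $A$ exactly when, for all $t,t'\in T$, $s\in S_t$, $u\in U_{t'}$, $s'\in S$ and $u'\in U$,

$$s^{-1}t\,t'^{-1}u=s'^{-1}u'\quad\Longrightarrow\quad(s,t,u)=(s',t',u').\tag{2}$$

Suppose this holds. Let $M$ be an $S\times T$ matrix vanishing on $I$, and let $N$ be a $T\times U$ matrix vanishing on $J$. By (2), the coefficient of $s'^{-1}u'$ in

$$\Big(\sum_{s,t}M_{s,t}\,s^{-1}t\Big)\Big(\sum_{t',u}N_{t',u}\,t'^{-1}u\Big)\tag{3}$$

is $\sum_tM_{s',t}N_{t,u'}$. So $MN$ can be read off from one product in $\mathbb CG$.

## 3 Bounding the Exponent by Counting Formats

### 3.1 One Format for Each Term

**Theorem 3.1.** *Let $S,T,U$ be subsets of a finite group $G$, and let $I,J$ cover their aliasing set. Then $\mathbb CG$ computes at least $f(I,J)$ different formats.*

*Proof.* For positive integers $a,c$, let

$$T_{a,c}=\{t\in T:|S_t|\ge a\text{ and }|U_t|\ge c\}.$$

Each $t$ belongs to exactly $|S_t||U_t|$ of these sets. Hence the number of formats $(a,b,c)$ with $b\le|T_{a,c}|$ is

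$$\sum_{a,c}|T_{a,c}|=\sum_t|S_t||U_t|=f(I,J).$$

We show that $\mathbb CG$ computes each of them.

Fix such a format, distinct elements $t_1,\dots,t_b$ of $T_{a,c}$, and distinct nonzero numbers $\alpha_g$ for $g\in G$. Form the Vandermonde matrices

$$P=(\alpha_s^{\,i})_{0\le i<a,\ s\in S},\qquad Q=(\alpha_u^{\,k})_{u\in U,\ 0\le k<c}.$$

Any $a$ columns of $P$ are linearly independent, and so are any $c$ rows of $Q$. For each $j$, fix $a$ elements of $S_{t_j}$ and $c$ elements of $U_{t_j}$.

Let $X$ be an $a\times b$ matrix with columns $x_j$, and let $Y$ be a $b\times c$ matrix with rows $y_j$. There are a unique column vector $m_j$ and a unique row vector $n_j$, supported on the elements just fixed, such that $Pm_j=x_j$ and $n_jQ=y_j$. Make $m_j$ column $t_j$ of $M$, make $n_j$ row $t_j$ of $N$, and set all other entries to zero. Then $M$ is linear in $X$ and vanishes on $I$, while $N$ is linear in $Y$ and vanishes on $J$. So (3) yields $MN$, and

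$$P(MN)Q=\sum_j(Pm_j)(n_jQ)=\sum_jx_jy_j=XY.\qquad∎$$

**Example 3.2.** Suppose that the free positions of a cover are the starred ones in

$$\begin{bmatrix}*&0&*\\ *&*&0\\ 0&*&*\end{bmatrix}\times\begin{bmatrix}*&*\\ *&*\\ *&0\end{bmatrix},$$

so that $f(I,J)=4+4+2=10$. Here $|T_{1,1}|=|T_{2,1}|=3$ and $|T_{1,2}|=|T_{2,2}|=2$. We obtain the six formats $(a,b,1)$ with $a\le2$ and $b\le3$, and the four formats $(a,b,2)$ with $a,b\le2$. The largest of these products has only eight terms, but the number of formats is ten.

### 3.2 The Main Theorem

**Theorem 3.3** (Bowen, Chen, Orem and van Schaardenburg). *Let $G$ be a finite group with character degrees $d_i$, and let $S,T,U\subseteq G$ have aliasing set $A$. Then*

$$f(A)^{\omega/3}\le\sum_id_i^\omega.$$

*Equivalently, when $f(A)\ge2$, we have $\omega\le3\log\left(\sum_id_i^\omega\right)/\log f(A)$.*

*Proof.* Fix a cover $I,J$, write $f=f(I,J)$, and let $\sigma>1$. By the second fact of Section 2.1, every format computed by $\mathbb CG$ has $abc\le R(\mathbb CG)^{3/\omega}$. By Theorem 3.1, at least $f$ terms of the following sum are therefore at least $1$:

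$$f\le\sum_{a,b,c\ge1}\left(\frac{R(\mathbb CG)^{3/\omega}}{abc}\right)^{\sigma}=\zeta(\sigma)^3\,R(\mathbb CG)^{3\sigma/\omega}.\tag{4}$$

Here $\zeta(\sigma)=\sum_{n\ge1}n^{-\sigma}$ is finite and does not depend on the group.

Now consider $S^l,T^l,U^l\subseteq G^l$, and declare a position free when it is free in all $l$ coordinates. Condition (2) holds coordinate by coordinate, so this defines a cover. Its number of terms is $\sum_{t_1,\dots,t_l}\prod_h|S_{t_h}||U_{t_h}|=f^l$. Applying (4) to this cover, and then (1) with $\tau=\sigma\omega$, gives

$$f^l\le\zeta(\sigma)^3\,C_{\sigma\omega}^{3\sigma/\omega}\Big(\sum_id_i^{\sigma\omega}\Big)^{3\sigma l/\omega}.$$

Take $l$-th roots and let $l\to\infty$ to get $f\le\left(\sum_id_i^{\sigma\omega}\right)^{3\sigma/\omega}$. Finally, let $\sigma\to1$ and maximize over covers. ∎

## 4 Comparison with Earlier Proofs

Nothing in this section is needed for Theorem 3.3.

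### 4.1 Schönhage's Argument

The closest earlier proof is that of Schönhage [10] (see also [2, Chapter 15]), combined with the embedding (3) of [4] and [1]. It groups the middle indices of the $l$-th power by *type*, that is, by how often each element of $T$ occurs. It checks that the numbers of free entries are constant within a type. It then expands $f^l$ by the multinomial theorem, bounds the number of types, and selects a dominant one. Only then does it interpolate.

Our proof omits that whole analysis of the power, and uses the double count in Theorem 3.1 and the sum (4) instead. All we need to know about the power of a cover is that it is a cover with $f^l$ terms.

Several ingredients are borrowed. Compressing a partial matrix by a matrix whose maximal minors are nonzero is Schönhage's idea, and it was also used by Coppersmith [5]. Removing a constant by taking powers is the usual tensor power trick, applied here as in [4]. The double count is a layer-cake summation, and the weighting in (4) is known in number theory as Rankin's trick. What we have not found elsewhere is the reading of $f$ as a number of formats, and the deduction of the bound from that count.

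If one does want a single large product, the count supplies it. In the $l$-th power, selecting among types guarantees $f^l/\binom{l+|T|-1}{|T|-1}$ terms, where the denominator has degree $|T|-1$ in $l$. Counting formats gives a quadratic denominator for every pattern.

**Corollary 4.1.** *In the setting of Theorem 3.1, suppose $f=f(I,J)\ge1$. Then for every $l\ge1$, the algebra $\mathbb C[G^l]$ computes a format with $abc\ge f^l/(1+l\ln f)^2$.*

*Proof.* By passing to the cover of $G^l$ constructed above, we may assume $l=1$. Let $v$ be the largest value of $abc$ among the $f$ formats with $b\le|T_{a,c}|$. Then $v\le f$, because each element of $T_{a,c}$ contributes at least $ac$ to $f$. For given $a,c$ there are at most $v/(ac)$ choices of $b$, so

$$f\le\sum_{a,c\le f}\frac{v}{ac}\le v(1+\ln f)^2.\qquad∎$$

*Remark:* The proof printed in [1] bounds $R(t)^l$ by way of $R(t^{\otimes l})$, where $t$ is the partial product, although rank is only submultiplicative. Its intermediate conclusion $R(t)\le\sum_id_i^\omega$ is false in view of [9]. Indeed, the symmetric group on three letters realizes $\langle2,2,2\rangle$ without aliasing [4, §3], this product has rank $7$ [13], and $2+2^{9/4}<7$. The slip can be repaired by applying Schönhage's theorem to $t^{\otimes l}$ before taking roots. It does not arise in our proof.

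### 4.2 Recent Arguments

Vrana [12] treats arbitrary sets of terms of a matrix product, using types and random maps, and obtains the corresponding bound for the support rank exponent. Li [8, Corollary 2.10], building on [9], shows that this exponent equals $\omega$. He also gives a direct proof of the partial multiplication bound for arbitrary supports and weights [8, Theorem 2.11].

Li's final deduction is brief, but it rests on a superadditivity theorem for the value of a tensor (compare [7]). That theorem is proved using an auxiliary polynomial algebra, a degeneration, an asymptotic cancellation and a binomial expansion. Passing from the value to $\omega$ then uses the asymptotic sum inequality. These results are more general than Theorem 3.3, and we do not reprove them. For the patterns of [1], whose zeros lie in the two factors, Section 3 shows that none of this machinery is needed.

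## 5 Conclusion

We have proved the bound of [1] for every finite group and every triple of subsets, without assuming any theorem on partial matrix multiplication. Beyond the Cohn–Umans argument for full products, the proof needs one interpolation, one double count and one convergent series.
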